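\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=0.9in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{\bf Matrix-Logarithm Regression at Large Condition Numbers: A Polynomial-Time Algorithm for Covariances and Conditional Hardness for Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression on the matrix logarithm lets the dependence within a cluster vary with covariates. In the covariance form, $\log\Sigma$ is linear in the coefficients. In generalized correlation regression (GCR), only the off-diagonal part is linear, and the diagonal is adjusted to give unit variances. Both forms have non-concave likelihoods, and both can produce condition numbers exponential in the cluster size. We show that in this regime their computational complexities differ, assuming that learning with errors (LWE) is hard.

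For the covariance form with a linear mean, we give a polynomial-time algorithm that needs one observation per design and allows arbitrary designs. If the model is correct and the whitened errors are sub-exponential, its cumulative truncated Kullback--Leibler loss over $n$ clusters is polynomial in the number of coefficients, the cluster size, the tail constant, $\log n$, and a known bound on $\|\log\Sigma\|$ over the parameter ball. The degree of the polynomial is large. For Gaussian GCR with bounded, well-conditioned random designs and polynomially bounded coefficients, the pseudo-likelihood maximizer is accurate with polynomially many clusters. Yet under the LWE assumption, no polynomial-time estimator attains error one over this class from any polynomial number of clusters. The hard instances have exponentially large condition numbers.
\end{abstract}

\noindent\textit{Keywords:} Clustered data; Computational complexity; Correlation regression; Estimating equations; Generalized $z$-transformation

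\section{Introduction}

\subsection{Background and Overview}

A regression model for dependence must return a positive definite matrix at every value of the covariates. The matrix logarithm achieves this without constraining the coefficients or ordering the observations. It is used in two ways.

The \emph{covariance form} of \citet{CLT} takes $\log\Sigma$ to be a linear combination of covariate matrices. The \emph{correlation form} regresses only the off-diagonal entries of $\log R$, known as the generalized $z$-transformation of $R$ \citep{AH}. The requirement that $R$ have unit diagonal then determines the diagonal of $\log R$. \citet{Hu} developed this model for Gaussian data. \citet{WLT} extended it to general outcomes under the name generalized correlation regression (GCR).

\citet{WLT} estimate the coefficients by maximizing a Gaussian pseudo-likelihood. They note that this problem is not convex and advise several starting values. Their theory concerns the global maximizer, with bounded cluster sizes and a fixed number of covariates. It leaves open whether that maximizer, or any accurate estimator, can be computed efficiently.

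The difficulty lies in the condition number $\kappa$. Already the model with only an intercept $\alpha>0$ has $\kappa=e^{m\alpha}$ in a cluster of size $m$. A guarantee polynomial in $\kappa$ is therefore exponential in the size of the problem, and one wants a guarantee polynomial in $\log\kappa$. This raises three questions.
\begin{enumerate}
\item \textbf{Information:} Does a number of clusters polynomial in $\log\kappa$ suffice?
\item \textbf{Computation:} Can a polynomial-time algorithm use that information?
\item \textbf{Normalization:} Does the unit diagonal change the answers?
\end{enumerate}

\subsection{Existing Methods}

Likelihood methods for the covariance form go back to \citet{CLT}, and to \citet{Harvey} for clusters of size one. They come with asymptotic theory and local iterations. For covariance matrices that are themselves linear in the parameters, \citet{ZUR} show that the likelihood is concave on a region containing the truth once there are enough replicates. The logarithmic model is not a convex set of covariance matrices, and in regression a design may be observed only once.

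The closest work is that of \citet{Zw}. His Bregman estimator replaces the likelihood by a convex loss, and he proves finite-sample bounds for Gaussian data. For the logarithmic link, the curvature of this loss can be as small as the least eigenvalue of $\Sigma$, so arguments based on it lose powers of $\kappa$. \citet{AH26} speed up the evaluation of $R$ from its transform, which is a different problem from fitting the coefficients. A related question arises in learning quantum Hamiltonians, where \citet{BLMT} give a polynomial-time algorithm at each fixed temperature.

We borrow three ideas. Our iteration has the form of the online Newton step of \citet{HAK}. Inequality \eqref{eq:minty} below is a Minty condition, whose use for non-monotone equations is studied by \citet{AFSZ}. Our lower bound embeds a noisy cosine of a secret linear form, a device used by \citet{SZB} to derive hardness of learning from lattice problems.

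\subsection{Our Contributions}

For the covariance form, we introduce an estimating equation whose expectation has no spurious root and whose Gaussian efficiency loss is at most a factor $1+\frac18\log\kappa$ (Theorem~\ref{thm:eq}). From it we build an algorithm for the joint mean--covariance model. With bounded designs and sub-exponential whitened errors, its running time and cumulative loss are polynomial in a known bound on $\|\log\Sigma\|$ (Theorem~\ref{thm:alg}). It needs no initial estimate, no replication and no distributional assumption on the designs.

For Gaussian GCR, we consider a class of bounded, well-conditioned random designs with coefficients of polynomial size. On this class the pseudo-likelihood maximizer has polynomial sample complexity (Theorem~\ref{thm:stat}). Under the LWE assumption, no polynomial-time estimator does (Theorem~\ref{thm:hard}). The covariance form is efficiently estimable on the same class of designs, so the unit diagonal causes the gap. We know of no earlier algorithm for the covariance form with such a guarantee, and of no earlier computational lower bound for GCR.

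Section~\ref{sec:method} describes the models and the algorithm, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. All proofs are in the Supplementary Material.

\section{Methodology}\label{sec:method}

\subsection{Model Settings}

Cluster $i$ has a response $y_i\in\mathbb R^{m_i}$, a design matrix $X_i\in\mathbb R^{m_i\times p}$, and symmetric covariate matrices $W_{i1},\dots,W_{id}$ of order $m_i$. Put $W_i(\alpha)=\sum_l\alpha_lW_{il}$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

The \emph{covariance form} has parameter $\theta=(\beta,\alpha)$ of dimension $D=p+d$, and specifies
\begin{equation}\label{eq:cov}
\E y_i=X_i\beta,\qquad \Var(y_i)=\Sigma_i(\alpha)=\exp W_i(\alpha).
\end{equation}
The true value is $\theta_0$. We measure error by
\[
\KL_i(\theta)=\KL\big\{\mathrm N(X_i\beta_0,\Sigma_i(\alpha_0))\,\big\|\,\mathrm N(X_i\beta,\Sigma_i(\alpha))\big\}.
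\]
This is the expected loss of Gaussian pseudo-log-likelihood, whether or not $y_i$ is Gaussian.

For \emph{GCR} we use Theorem 1 of \citet{AH}: for every symmetric $G$ there is exactly one diagonal matrix $\Lambda$ such that $\exp(G+\Lambda)$ has unit diagonal. The $W_{il}$ now have zero diagonal, and
\begin{equation}\label{eq:gcr}
R_i(\alpha)=\exp\{W_i(\alpha)+\Lambda_i(\alpha)\},\qquad \diag R_i(\alpha)=(1,\dots,1).
\end{equation}
With means zero and variances one, the pseudo-log-likelihood is
\[
\mathcal L_n(\alpha)=-\frac12\sum_{i=1}^n\{\log\det R_i(\alpha)+y_i^\top R_i(\alpha)^{-1}y_i\}.
\]

\subsection{An Estimating Equation That Points Toward the Truth}

In model \eqref{eq:cov}, moving straight toward the truth can make the likelihood much worse. Let $G$ run along the segment from $G_0=\diag(L,-L)$ to $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The expected loss is, up to constants, $\tr(e^{-G}e^{G_0})$. For large $L$ it is of order $e^L$ at the far end and of order $e^{3L/2}/L^2$ at the midpoint.

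We replace the score by a function that whitens only one of the two residuals. With $r_i=y_i-X_i\beta_0$, let
\begin{equation}\label{eq:U}
U_l(\alpha)=\sum_{i=1}^n\big\{r_i^\top\Sigma_i(\alpha)^{-1}W_{il}\,r_i-\tr W_{il}\big\},\qquad l=1,\dots,d.
\end{equation}
For every $\alpha$, the mean of $U(\alpha)$ has a nonnegative inner product with $\alpha_0-\alpha$. This remains true when the weight $\Sigma^{-1}$ is replaced by $(\Sigma+sI)^{-1}$ and the centering is adjusted to match.

\subsection{The Algorithm}

The function \eqref{eq:U} is exponentially noisy if the current fit badly underestimates some variance. We control this in two ways. First, we add a \emph{floor} $s$ to the variances, chosen from the current uncertainty about $\theta$. Second, if the residual is far too large in the directions below the floor, we raise an \emph{alarm} and use a different update, whose sign is correct with high probability.

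The algorithm has one integer parameter $N$ and works in the unit ball $\Theta\subset\mathbb R^D$. Any other ball is reduced to this one by rescaling the designs.

\head{Algorithm 1.} Start from $\hat\theta_1=0$ and $A_1=I_D$. For $i=1,\dots,n$, put $\Sigma=\Sigma_i(\hat\alpha_i)$ and $V_s=\Sigma+sI$, and take three steps.
\begin{enumerate}
\item \textbf{Floor.} Define the positive semidefinite matrix $Q_s$ by
\[
\theta^\top Q_s\theta=\big\|V_s^{-1/2}W_i(\alpha)\Sigma V_s^{-1/2}\big\|_F^2+\big\|V_s^{-1/2}X_i\beta\big\|^2 .
\]
Take the smallest $s\in\{4^{-N}2^j:j\ge0\}$ with $\tr(A_i^{-1}Q_s)\le 1/(DN^{60})$.
\item \textbf{Direction.} Let $r=y_i-X_i\hat\beta_i$, and let $P$ be the spectral projection of $\Sigma$ for its eigenvalues at most $s$. Call $\|Pr\|^2>N^8s$ an alarm. Define $g_i\in\mathbb R^D$ by
\[
g_i^\top\theta=\begin{cases}
N^{19}\,v^\top W_i(\alpha)v,\quad v=Pr/\|Pr\|,&\text{on an alarm},\\[2pt]
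2N^2(X_i\beta)^\top V_s^{-1}r+r^\top V_s^{-1}W_i(\alpha)r-\tr\{V_s^{-1}W_i(\alpha)\Sigma\},&\text{otherwise}.
\end{cases}
\]
\item \textbf{Update.} Put $A_{i+1}=A_i+g_ig_i^\top+Q_s$. Let $\hat\theta_{i+1}$ be the projection of $\hat\theta_i+N^{28}A_{i+1}^{-1}g_i$ onto $\Theta$ in the norm defined by $A_{i+1}$.
\end{enumerate}

\section{Theory}\label{sec:theory}

\subsection{The Covariance Form}

\begin{thm}\label{thm:eq}
Suppose \eqref{eq:cov} holds with fixed designs, $\beta_0$ is known, and $\alpha\mapsto(W_i(\alpha))_{i\le n}$ is injective.
\begin{enumerate}
\item[(i)] For every $\alpha\in\mathbb R^d$,
\begin{equation}\label{eq:minty}
(\alpha_0-\alpha)^\top\E U(\alpha)\ge2\sum_{i=1}^n\KL_i(\beta_0,\alpha).
\end{equation}
In particular, $\alpha_0$ is the only root of $\E U$.
\item[(ii)] Suppose also that the clusters are independent and Gaussian, and that each $\Sigma_i(\alpha_0)$ has condition number at most $\kappa$. Then the sandwich covariance matrix of $U$ at $\alpha_0$ is at most $1+\frac18\log\kappa$ times the inverse Fisher information, in the positive semidefinite order.
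\end{enumerate}
\end{thm}

\head{Regularity conditions.} For the algorithm we assume the following, with known bounds $m$, $L$ and $K$.
\begin{itemize}
\item[(A1)] $\theta_0\in\Theta$ and $m_i\le m$. For all $i$ and all $\theta\in\Theta$, $\|W_i(\alpha)\|\le L$ and $\|X_i\beta\|\le e^L$.
\item[(A2)] Given the earlier clusters and the design of cluster $i$, the vector $z_i=\Sigma_i(\alpha_0)^{-1/2}(y_i-X_i\beta_0)$ has mean zero and identity covariance. Under the same conditioning, $\E\exp(|u^\top z_i|/K)\le2$ for all unit vectors $u$.
\end{itemize}
Condition (A1) allows condition numbers up to $e^{2L}$. The designs may depend on the earlier clusters in any way.

\begin{thm}\label{thm:alg}
Assume (A1)--(A2), let $0<\delta<1$, and put $N=\lceil\max\{100,m,L,K,\log(n/\delta)\}\rceil$. With probability at least $1-\delta$, Algorithm 1 satisfies
\[
\sum_{i=1}^n\min\{1,\KL_i(\hat\theta_i)\}\le D^2N^{62}.
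\]
Each cluster costs one eigendecomposition, one projection onto a ball, and a number of scalar operations polynomial in $D$ and $N$.
\end{thm}

The estimate $\hat\theta_i$ is formed before $y_i$ is seen, so this is a bound on prediction error. Polynomially many bits of precision suffice; see the end of Section~\ref{sec:pfalg}.

\begin{cor}\label{cor:est}
Suppose in addition that the clusters are independent and identically distributed, and that $\E\|W_1(\alpha)\|_F^2\ge c_W\|\alpha\|^2$ for all $\alpha$. Take $n\ge2$, $\delta=1/n$ and $\bar\alpha=n^{-1}\sum_{i\le n}\hat\alpha_i$. Then
\[
\E\|\bar\alpha-\alpha_0\|^2\le\frac{D^2N^{66}}{c_Wn}.
\]
\end{cor}

\subsection{The Correlation Form}

We compare the two forms on one class of problems, indexed by $m\ge2$.
\begin{itemize}
\item[(B1)] The clusters are independent and identically distributed, of size $m$. There are $d\le m$ covariate matrices, with entries in $[-1,1]$, and $\E\|W_1(\alpha)\|_F^2\ge\|\alpha\|^2$ for all $\alpha$.
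\item[(B2)] $\|\alpha_0\|\le m^2$.
\item[(B3)] Given the design, $y_i$ is Gaussian with mean zero.
\end{itemize}
If the covariance of $y_i$ is $\Sigma_i(\alpha_0)$, then Corollary~\ref{cor:est} applies after rescaling, with $L=c_W=m^4$. It gives mean squared error at most $(m+\log n)^C/n$ in polynomial time. Here and below, $C$ denotes an absolute constant. If the covariance is $R_i(\alpha_0)$, there is still enough information.

\begin{thm}\label{thm:stat}
Assume (B1)--(B3) for the GCR model \eqref{eq:gcr}, and let $0<\delta<1$. With probability at least $1-\delta$, every $\hat\alpha$ in the ball $\|\alpha\|\le m^2$ that maximizes $\mathcal L_n$ over this ball to within one satisfies
\[
\|\hat\alpha-\alpha_0\|^2\le Cm^{14}\log(2n/\delta)/n .
\]
\end{thm}

\head{The hardness assumption.} We use the decision form of LWE with a polynomial modulus.
\begin{itemize}
\item[(H)] Fix any constant $\gamma\ge1$, let $q$ be the smallest prime above $k^\gamma$, and draw $\mathbf s$ uniformly from $\mathbb Z_q^k$. An LWE sample is $(a,\,a^\top\mathbf s+e\bmod q)$, where $a$ is uniform on $\mathbb Z_q^k$ and $e$ is an independent $\mathrm N(0,k)$ variable rounded to an integer. No randomized polynomial-time algorithm distinguishes polynomially many such samples from uniform pairs with advantage $1/10$ for all large $k$.
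\end{itemize}
\citet{Regev} shows that an efficient solution of this problem would give efficient quantum algorithms for worst-case lattice problems with polynomial approximation factors. In the next theorem, an estimator reads its input to polynomially many bits.

\begin{thm}\label{thm:hard}
Assume (H), and fix any positive integer $c$. There is no randomized polynomial-time estimator that, for all large $m$ and all GCR problems satisfying (B1)--(B3), uses $m^c$ clusters and returns $\hat\alpha$ with $\|\hat\alpha-\alpha_0\|\le1$ with probability at least $2/3$. This remains true if the design distribution is known and only one specified coefficient is to be estimated.
\end{thm}

Take $n=m^{15}$ in Theorems~\ref{thm:stat} and~\ref{thm:hard}. Under (H), it follows that no polynomial-time algorithm maximizes $\mathcal L_n$ to within one, with probability $3/4$, throughout the class. This covers any polynomial number of restarts of Fisher scoring, even though the model is correct and the data are Gaussian.

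\head{Why the diagonal matters.} In the hard instance, the off-diagonal part of $\log R$ contains a weak cycle of rotations. The diagonal of its exponential depends, very slightly, on the total angle around the cycle. The correction $\Lambda(\alpha)$ must cancel this dependence, and in doing so it tilts an almost exact linear relation among three responses. When the total angle is pseudorandom, the tilt hides the residual variance of that relation, and with it one regression coefficient.

\section{Discussion}\label{sec:disc}

Under (H), the two matrix-logarithm models differ in a way that fixed-dimensional asymptotics cannot show. Both can be estimated from polynomially many clusters on the class (B1)--(B3), but only the covariance form can be estimated there in polynomial time. The results have three limits.
\begin{enumerate}
\item The exponent in Theorem~\ref{thm:alg} is far too large for practice, and we have not optimized it. Equation \eqref{eq:U} is the part most likely to be of direct use.
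\item Theorem~\ref{thm:alg} assumes a linear mean. It applies to the Pearson residuals of other outcomes when the means and variance functions are known and the residuals satisfy \eqref{eq:cov} and (A1)--(A2). For discrete outcomes, $K$ may itself grow with $\kappa$.
\item Theorem~\ref{thm:hard} is a worst-case statement. Its instances have $\kappa=\exp\{\Theta(m^2)\}$ and some exponentially small coefficients. It does not conflict with the fixed-dimensional theory of \citet{WLT}, and it says nothing about their data sets.
\end{enumerate}
It would be useful to find the optimal dependence on $D$ and $L$, and to identify classes of GCR designs, such as nested ones, that admit a guarantee polynomial in $\log\kappa$.

\begin{thebibliography}{99}
\bibitem[Anagnostides et~al.(2025)]{AFSZ} Anagnostides, I., Farina, G., Sandholm, T., and Zhang, B.~H. (2025). A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv preprint.
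\bibitem[Archakov and Hansen(2021)]{AH} Archakov, I. and Hansen, P.~R. (2021). A new parametrization of correlation matrices. \emph{Econometrica}, 89:1699--1715.
\bibitem[Archakov and Hansen(2026)]{AH26} Archakov, I. and Hansen, P.~R. (2026). Fast inversion of the generalized Fisher transformation of correlation matrices. arXiv:2609.19028.
\bibitem[Bakshi et~al.(2024)]{BLMT} Bakshi, A., Liu, A., Moitra, A., and Tang, E. (2024). Learning quantum Hamiltonians at any temperature in polynomial time. \emph{Proceedings of STOC}.
\bibitem[Chiu et~al.(1996)]{CLT} Chiu, T.~Y.~M., Leonard, T., and Tsui, K.-W. (1996). The matrix-logarithmic covariance model. \emph{Journal of the American Statistical Association}, 91:198--210.
\bibitem[Harvey(1976)]{Harvey} Harvey, A.~C. (1976). Estimating regression models with multiplicative heteroscedasticity. \emph{Econometrica}, 44:461--465.
\bibitem[Hazan et~al.(2007)]{HAK} Hazan, E., Agarwal, A., and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69:169--192.
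\bibitem[Hu et~al.(2024)]{Hu} Hu, J., Chen, Y., Leng, C., and Tang, C.~Y. (2024). Applied regression analysis of correlations for correlated data. \emph{Annals of Applied Statistics}, 18:184--198.
\bibitem[Regev(2009)]{Regev} Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. \emph{Journal of the ACM}, 56(6), Article 34.
\bibitem[Song et~al.(2021)]{SZB} Song, M.~J., Zadik, I., and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. \emph{Advances in Neural Information Processing Systems}, 34.
\bibitem[Wang et~al.(2025)]{WLT} Wang, Y., Leng, C., and Tang, C.~Y. (2025). Generalized correlation regression for disentangling dependence in clustered data. arXiv:2509.01774.
\bibitem[Zwiernik(2023)]{Zw} Zwiernik, P. (2023). Entropic covariance models. arXiv:2306.03590.
\bibitem[Zwiernik et~al.(2017)]{ZUR} Zwiernik, P., Uhler, C., and Richards, D. (2017). Maximum likelihood estimation for linear Gaussian covariance models. \emph{Journal of the Royal Statistical Society, Series B}, 79:1269--1292.
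\end{thebibliography}

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\appendix

\section{Proofs for the Covariance Form}

\subsection{Basic Inequalities and Proof of Theorem~\ref{thm:eq}}

Let $G$ and $G_0$ be symmetric, with orthonormal eigenpairs $(\lambda_j,u_j)$ and $(\mu_k,v_k)$. Put $\Sigma=e^G$, $\Sigma_0=e^{G_0}$ and $H=G_0-G$. For $s\ge0$, put
\[
V=\Sigma+sI,\quad M=V^{-1/2}(\Sigma_0+sI)V^{-1/2},\quad F=V^{-1/2}H\Sigma_0^{1/2},\quad S=\tr\{V^{-1}H(\Sigma_0-\Sigma)\}.
\]
Let $\omega_{jk}=(u_j^\top v_k)^2$, $t_{jk}=\mu_k-\lambda_j$ and $\bar t=\max|t_{jk}|$. The matrix $(\omega_{jk})$ is doubly stochastic. Expanding in both eigenbases is the device used in the standard proof of Klein's inequality.

\begin{lemma}\label{lem:basic}
We have
\begin{equation}\label{eq:S}
S=\sum_{j,k}\omega_{jk}\,t_{jk}\,\frac{e^{\mu_k}-e^{\lambda_j}}{e^{\lambda_j}+s}\ \ge\ \tr(M-I-\log M),\qquad \|F\|_F^2\le(1+\bar t)S .
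\end{equation}
If $s=0$, then also
\begin{equation}\label{eq:H}
\|H\|_F^2\le(2+\bar t)\tr(M-I-\log M),\qquad \|H\|_F^2\le\tr(M+M^{-1}-2I).
\end{equation}
\end{lemma}

\begin{proof}
Since $u_j^\top H(\Sigma_0-\Sigma)u_j=u_j^\top(G_0-\lambda_jI)(\Sigma_0-e^{\lambda_j}I)u_j$, the formula for $S$ follows. Let $t'_{jk}=\log\{(e^{\mu_k}+s)/(e^{\lambda_j}+s)\}$. It has the sign of $t_{jk}$, and $|t'_{jk}|\le|t_{jk}|$. Hence, dropping subscripts,
\[
S=\sum\omega\,t(e^{t'}-1)\ge\sum\omega\,t'(e^{t'}-1)\ge\sum\omega\,(e^{t'}-1-t')=\tr(M-I-\log M).
\]
Next, $u_j^\top Hv_k=t_{jk}u_j^\top v_k$. So $\|F\|_F^2=\sum\omega\,t^2e^{\mu}/(e^{\lambda}+s)$ and $\|H\|_F^2=\sum\omega\,t^2$. The other claims follow from the scalar inequalities
\[
t^2\le(1+|t|)\,t(1-e^{-t}),\qquad t^2\le(2+|t|)(e^t-1-t),\qquad t^2\le e^t+e^{-t}-2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eq}]
For (i), cluster $i$ contributes to the left side of \eqref{eq:minty} the quantity $S$ with $s=0$. Apply \eqref{eq:S}.

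For (ii), work in an eigenbasis of each true covariance matrix. For two of its log-eigenvalues, let $x_{jk}$ be half their difference. The whitened derivative $\Sigma^{-1/2}(\partial\Sigma/\partial\alpha_l)\Sigma^{-1/2}$ has entries $(W_l)_{jk}\sinh(x_{jk})/x_{jk}$. Stack these over all clusters to form column $l$ of a matrix $\mathcal V$. The symmetric part of $\Sigma^{-1/2}W_l\Sigma^{1/2}$ has entries $(W_l)_{jk}\cosh x_{jk}$. These form the columns of $T\mathcal V$, where $T$ is diagonal with entries $x\coth x\in[1,\tau]$ and $\tau=1+\frac12\log\kappa$.

Put $\mathcal J=\mathcal V^\top\mathcal V$ and $\mathcal B=\mathcal V^\top T\mathcal V$. The Fisher information is $\mathcal J/2$, the derivative of $\E U$ at $\alpha_0$ is $-\mathcal B$, and $\Var U(\alpha_0)=2\mathcal V^\top T^2\mathcal V$. We now follow the usual proof of the Kantorovich inequality. From $T^2\preceq(1+\tau)T-\tau I$ and completion of the square,
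\[
\mathcal V^\top T^2\mathcal V\preceq(1+\tau)\mathcal B-\tau\mathcal J\preceq\frac{(1+\tau)^2}{4\tau}\,\mathcal B\mathcal J^{-1}\mathcal B .
\]
Multiply on both sides by $\mathcal B^{-1}$, and use $(1+\tau)^2/(4\tau)\le(\tau+3)/4$.
\end{proof}

\subsection{One Step of the Algorithm}

Throughout this subsection $N\ge100$. The next lemma is deterministic. It shows that the part of an error vector above the floor is controlled by its part below the floor, however badly the small eigenvalues are fitted.

\begin{lemma}\label{lem:bvp}
Let $s=1$, and suppose $\|V^{-1/2}H\Sigma V^{-1/2}\|_F\le2/N$. Let $P$ project onto the span of the $u_j$ with $\lambda_j\le0$. Let $\Xi$ be the restriction of $PG_0P$ to the range of $P$, and let $\Pi$ be its spectral projection for eigenvalues at most $2$. Then for every $z$, the vector $\varepsilon=\Sigma_0^{1/2}z$ satisfies
\[
\|V^{-1/2}\varepsilon\|\le2\|z\|+2\|P\varepsilon\|,\qquad \|\Pi P\varepsilon\|\le4\|z\|+\|P\varepsilon\|/N .
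\]
\end{lemma}

\begin{proof}
Put $P'=I-P$ and $\zeta=3/N$. In the eigenbasis of $G$, the hypothesis gives
\[
\sum_{j}\sum_{k:\lambda_k>0}H_{jk}^2\,\frac{e^{\lambda_k}}{e^{\lambda_j}+1}\le\frac8{N^2}.
\]
Therefore $\sum H_{jk}^2e^{\lambda_k}\le16/N^2$ over $\lambda_j\le0<\lambda_k$. By the symmetry of $H$, also $\sum H_{jk}^2e^{|\lambda_k-\lambda_j|}\le32/N^2$ over $\lambda_j,\lambda_k>0$. So for $0\le a\le\frac12$, each of the matrices
\[
\Sigma^{-a}P'HP'\Sigma^{a},\qquad PHP'\Sigma^{a},\qquad \Sigma^{-a}P'HP
\]
has norm at most $2\zeta$.

For $t\in[0,1]$, define
\[
x(t)=\Sigma_0^{(1-t)/2}z,\qquad f(t)=\Sigma^{-(1-t)/2}P'x(t),\qquad w(t)=Px(t).
\]
Since $x'=-\frac12(G+H)x$ and $P'x=\Sigma^{(1-t)/2}f$, we obtain
\[
f'=-\tfrac12\Sigma^{-(1-t)/2}P'H\{\Sigma^{(1-t)/2}f+w\},\qquad w'=-\tfrac12\Xi w-\tfrac12PH\Sigma^{(1-t)/2}f .
\]
Let $\bar f$ and $\bar w$ be the maxima of $\|f\|$ and $\|w\|$ on $[0,1]$. Integrating the first equation backward from $f(1)=P'z$ gives $\bar f\le\|z\|+\zeta(\bar f+\bar w)$.

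In the second equation the forcing term has norm at most $\zeta\bar f$. Integrate its $\Pi$ component backward from $w(1)=Pz$; the propagator has norm at most $e<3$. Integrate the other component forward from $w(0)=P\varepsilon$; the propagator has norm at most one. This gives
\[
\|\Pi w(t)\|\le3(\|z\|+\zeta\bar f),\qquad \|(P-\Pi)w(t)\|\le\|P\varepsilon\|+\zeta\bar f .
\]
Thus $\bar w\le\|P\varepsilon\|+3\|z\|+4\zeta\bar f$, and so $\bar f\le2\|z\|+2\zeta\|P\varepsilon\|$. The first claim follows from $\|V^{-1/2}\varepsilon\|\le\|P\varepsilon\|+\|f(0)\|$. The second follows from the bound on $\|\Pi w(0)\|$, because $6\zeta\le1$ and $6\zeta^2\le1/N$.
\end{proof}

Now consider one round of Algorithm 1, conditionally on the past and on the current design. Let $\Delta=\theta_0-\hat\theta_i$, $G=W_i(\hat\alpha_i)$, $G_0=W_i(\alpha_0)$ and $h=X_i(\beta_0-\hat\beta_i)$. Then $r=h+\Sigma_0^{1/2}z$. The floor $s$ is fixed by the conditioning. Put
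\[
\tilde h=V^{-1/2}h,\qquad \ell=\min\{1,S+\|\tilde h\|^2\},\qquad Z=g_i^\top\Delta\;\mathbb I(\|z\|\le N^3).
\]
Condition (A2), with $m,K\le N$, gives for all unit vectors $u$
\begin{equation}\label{eq:mom}
\E(u^\top z)^4\le N^5,\qquad \E\|z\|^4\le N^7,\qquad \Pr(\|z\|>N^3)\le2Ne^{-N^{3/2}}\le e^{-2N}.
\end{equation}

\begin{prop}\label{prop:step}
If $\Delta^\top Q_s\Delta\le4/N^2$, then
\[
\Delta^\top Q_s\Delta\le N^5\ell,\qquad |Z|\le N^{21},\qquad \E Z^2+\ell\le N^{22}\E Z+N^{41}e^{-2N}.
\]
\end{prop}

\begin{proof}
Subtract $(\log s)I$ from $G$ and $G_0$, and divide $h$ and $r$ by $\sqrt s$. This changes none of the quantities in the statement, so we may take $s=1$. We still have $\|H\|\le2N$ and $\bar t\le2N$, and the spectrum of $G_0$ has diameter at most $2N$. Lemma~\ref{lem:bvp} applies, and $\|Ph\|\le\sqrt2\|\tilde h\|\le1$.

Put $\tilde H=V^{-1/2}HV^{1/2}$ and $B=V^{-1/2}\Sigma_0^{1/2}$, so that $F=\tilde HB$. In the eigenbasis of $G$, treat the columns with $\lambda_k\le0$ and $\lambda_k>0$ separately. This gives
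\[
\|\tilde H\|_F^2\le2\|H\|_F^2+4\Delta^\top Q_s\Delta\le N^4 .
\]
Also $\|F\|_F^2\le3NS$ by \eqref{eq:S}.

\emph{Step 1: the first claim.} It is trivial if $\ell=1$, so assume $S\le1$. We have $x-1-\log x\ge(x-1)^2/\{2\max(1,x)\}$ for $x>0$. Hence \eqref{eq:S} gives $\|M-I\|\le3\sqrt S$, and $\|B\|^2\le\|M\|\le4$. Now
\[
V^{-1/2}H\Sigma V^{-1/2}=FB^\top-\tilde H(M-I),
\]
whose Frobenius norm is at most $2\sqrt{3NS}+3N^2\sqrt S\le4N^2\sqrt S$. The claim follows.

\emph{Step 2: an alarm gives a correct direction.} Suppose $\|z\|\le N^3$ and $\|Pr\|>N^4$. By Lemma~\ref{lem:bvp},
\[
\|\Pi Pr\|\le1+4N^3+(\|Pr\|+1)/N\le6\|Pr\|/N .
\]
So $v=Pr/\|Pr\|$ has squared mass at most $36/N^2$ on the eigenvalues of $\Xi$ that are at most $2$. In particular $\Xi$ has an eigenvalue above $2$, and so all its eigenvalues exceed $2-2N$. Hence $v^\top G_0v\ge2-72/N\ge1$, while $v^\top Gv\le0$. It follows that
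\begin{equation}\label{eq:alarm}
N^{19}\le Z\le2N^{20}.
\end{equation}

\emph{Step 3: the ordinary direction.} Put $x=V^{-1/2}r=\tilde h+Bz$. Without an alarm, $g_i^\top\Delta$ equals
\[
Z_0=2N^2\tilde h^\top x+x^\top\tilde Hx-\tr(V^{-1}H\Sigma).
\]
We regard $Z_0$ as defined for every $z$. Then
\begin{equation}\label{eq:meanZ}
\E Z_0=2N^2\|\tilde h\|^2+\tilde h^\top\tilde H\tilde h+S\ge\|\tilde h\|^2+S\ge\ell .
\end{equation}
If $\|z\|\le N^3$ and there is no alarm, Lemma~\ref{lem:bvp} gives $\|x\|\le3N^4$, so $|Z_0|\le N^{11}$. With \eqref{eq:alarm}, this proves the second claim.

For the third claim, let $a$ be the probability that $\|z\|\le N^3$ and an alarm occurs. Let $b=\Pr(\|z\|>N^3)$.

\emph{Step 4: the case $\|P\Sigma_0P\|>N^9$.} Take a unit vector $u$ in the range of $P$ with $u^\top\Sigma_0u>N^9$. By the Paley--Zygmund inequality and \eqref{eq:mom}, $(u^\top\Sigma_0^{1/2}z)^2\ge N^9/2$ with probability at least $1/(4N^5)$. This event forces an alarm, so $a\ge N^{-6}$. Consequently
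\[
\E Z\ge N^{19}a-N^{11}\ge\tfrac12N^{19}a,\qquad \E Z^2+\ell\le4N^{40}a+N^{22}+1\le5N^{40}a,
\]
and the claim follows.

\emph{Step 5: the case $\|P\Sigma_0P\|\le N^9$.} Lemma~\ref{lem:bvp} gives $\|B\|\le2+2N^{9/2}\le N^5$. Up to an additive constant,
\[
Z_0=\{2N^2\tilde h+(\tilde H+\tilde H^\top)\tilde h\}^\top Bz+z^\top B^\top Fz .
\]
By \eqref{eq:mom}, the two terms have $L^2$ norms at most $4N^7\|\tilde h\|$ and $N^9\sqrt{3S}$. Thus $\Var Z_0\le4N^{18}\E Z_0$ by \eqref{eq:meanZ}. Moreover
\[
S=\tr(B^\top\tilde HB)-\tr(V^{-1}H\Sigma)\le N^{13}+2N^2,
\]
so $\E Z_0\le2N^{13}$. Together these give $\E Z_0^2\le N^{19}\E Z_0$.

We have $Z=Z_0$ outside an event of probability $a+b$. By the Cauchy--Schwarz inequality and \eqref{eq:alarm},
\[
\E Z\ge\E Z_0-\{N^{19}(a+b)\E Z_0\}^{1/2}+N^{19}a\ge\tfrac12\E Z_0+\tfrac12N^{19}(a-b).
\]
Finally,
\[
\E Z^2+\ell\le(N^{19}+1)\E Z_0+4N^{40}a\le N^{22}\E Z+N^{41}b,
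\]
and $b\le e^{-2N}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg} and Corollary~\ref{cor:est}}\label{sec:pfalg}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Put $\Delta_i=\theta_0-\hat\theta_i$ and $\Phi_i=\Delta_i^\top A_i\Delta_i$. If $\Phi_i\le DN^{58}$, the choice of floor gives
\[
\Delta_i^\top Q_s\Delta_i\le\Phi_i\tr(A_i^{-1}Q_s)\le N^{-2}.
\]
In such rounds let $Z_i$ and $\ell_i$ be as in Proposition~\ref{prop:step}. In other rounds set both to zero.

\emph{Concentration.} Define
\[
Y_i=\frac{Z_i^2+\ell_i}{16N^{44}}-\frac{Z_i}{8N^{22}} .
\]
Then $|Y_i|\le1$ and $Y_i^2\le(Z_i^2+\ell_i)/(16N^{44})$. By $e^Y\le1+Y+Y^2$ and Proposition~\ref{prop:step}, the conditional mean of $e^{Y_i}$ is at most $1+e^{-2N}\le1+1/n$. The maximal inequality for nonnegative supermartingales shows that, with probability at least $1-\delta/2$, all partial sums of the $Y_i$ are at most $1+\log(2/\delta)\le2N$. Equivalently,
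\begin{equation}\label{eq:conc}
\sum_{i\le k}(Z_i^2+\ell_i)\le2N^{22}\sum_{i\le k}Z_i+32N^{45}\qquad\text{for all }k\le n .
\end{equation}
By \eqref{eq:mom}, all $\|z_i\|\le N^3$ with probability at least $1-\delta/2$. We work on the intersection of these two events.

\emph{The determinant.} Every residual has norm at most $3e^N$, and every floor is at least $e^{-2N}$. So (A1) gives $\|g_i\|\le e^{5N}$ and $\|Q_s\|\le2e^{4N}$. Since $n\le e^N$, we have $\|A_{n+1}\|\le e^{12N}$, and hence
\begin{equation}\label{eq:det}
\log\det A_{n+1}\le12DN .
\end{equation}

\emph{The potential.} Suppose $\Phi_i\le DN^{58}$ for all $i\le k$. This holds for $k=1$, as $\Phi_1\le1$. Projection onto $\Theta$ does not increase the distance to $\theta_0$. So for $i\le k$,
\[
\Phi_{i+1}\le\Phi_i+Z_i^2+N^5\ell_i-2N^{28}Z_i+N^{56}g_i^\top A_{i+1}^{-1}g_i .
\]
Also $g_i^\top A_{i+1}^{-1}g_i\le\tr\{A_{i+1}^{-1}(A_{i+1}-A_i)\}\le\log\det A_{i+1}-\log\det A_i$. Sum over $i\le k$, and use \eqref{eq:conc} multiplied by $N^6$, together with \eqref{eq:det}. We obtain
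\[
\Phi_{k+1}+\sum_{i\le k}\ell_i\le1+32N^{51}+12DN^{57}\le DN^{58}.
\]
By induction this holds for all $k\le n$.

\emph{The loss.} Suppose the floor in round $i$ exceeds $4^{-N}$. Since $Q_{s/2}\preceq4Q_s$, minimality of $s$ gives $\tr(A_i^{-1}Q_s)>1/(4DN^{60})$. Then $\log\det A$ increases by at least $1/(8DN^{60})$. By \eqref{eq:det}, there are at most $96D^2N^{61}$ such rounds.

In every other round $s\le e^{-N}$, so $V\preceq2\Sigma$. By \eqref{eq:S}, $S$ is then at least half its value at $s=0$. Also $\|\tilde h\|^2\ge\frac12h^\top\Sigma^{-1}h$. Applying \eqref{eq:S} at $s=0$ gives $\ell_i\ge\min\{1,\KL_i(\hat\theta_i)\}$. The total loss is therefore at most $96D^2N^{61}+DN^{58}\le D^2N^{62}$.

Finally, $\|Q_s\|\le2e^{2N}/s$ and $A_i\succeq I$. So the search for the floor ends after $O(N+\log D)$ doublings, which gives the operation count.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:est}]
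Let $H_i=W_i(\alpha_0-\hat\alpha_i)$. By \eqref{eq:H} and $\|H_i\|_F^2\le4N^3$,
\[
\|H_i\|_F^2\le4N^3\min\{1,\KL_i(\hat\theta_i)\}.
\]
The design of cluster $i$ is independent of $\hat\alpha_i$, so $\E\|H_i\|_F^2\ge c_W\E\|\hat\alpha_i-\alpha_0\|^2$. With $\delta=1/n$, the expected total loss is at most $D^2N^{62}+1$. Sum over $i$ and apply Jensen's inequality.
\end{proof}

\head{Finite precision.} In each round, replace $G$ by a matrix of norm at most $N$, within $\epsilon$ of $G$, whose exponential has rational eigenvalues and a rational orthonormal eigenbasis. Round the design and the residual to accuracy $\epsilon$. Then $P$, both threshold tests, $g_i$ and $Q_s$ can be evaluated exactly in rational arithmetic. Round $A_{i+1}$ and $\hat\theta_{i+1}$ to accuracy $\epsilon$ as well.

The proof of Proposition~\ref{prop:step} applies to the perturbed $G$, since its hypothesis allows $4/N^2$ where the algorithm ensures $1/N^2$. Steps 2--4 tolerate the rounding of the residual, and the Cauchy--Schwarz bound in Step 5 holds for any event. On $\|z\|\le N^3$, all the remaining quantities in the proof change by at most $\epsilon D^{O(1)}e^{O(N)}$ per round. As $n\le e^N$, it suffices to take $\log(1/\epsilon)$ of order $N+\log D$.

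\section{Proofs for the Correlation Form}

\subsection{Proof of Theorem~\ref{thm:stat}}

For $\|\alpha\|\le m^2$, condition (B1) gives $\|W(\alpha)\|_F\le m^{3/2}\|\alpha\|\le m^4$. We drop the cluster index.

\emph{Regularity of $R(\alpha)$.} The matrix $\Lambda(\alpha)$ minimizes the convex function $\tr e^{W(\alpha)+\Lambda}-\tr\Lambda$ over diagonal $\Lambda$, because the gradient vanishes there. Comparison with $\Lambda=-m^4I$ gives $\log\det R=\tr\Lambda(\alpha)\ge-m^5$. The eigenvalues of $R$ are at most $m$, so they are at least $e^{-2m^5}$.

Let $R=R(\alpha)$ and $R'=R(\alpha')$. Their difference has zero diagonal. Expanding in both eigenbases as in Lemma~\ref{lem:basic}, we get
\[
\tr\{W(\alpha-\alpha')(R-R')\}=\tr\{(\log R-\log R')(R-R')\}\ge\|R-R'\|_F^2/m .
\]
Hence $\|R-R'\|_F\le m^3\|\alpha-\alpha'\|$. It follows that $\mathcal L_n$ is Lipschitz on the ball, with constant $m^3e^{4m^5}\sum_i(m+\|y_i\|^2)$. By Markov's inequality, this is at most $\Omega=4m^4e^{4m^5}n/\delta$ with probability at least $1-\delta/2$.

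Take a $1/\Omega$-net $\mathcal N$ of the ball, with $\log|\mathcal N|\le Cm^6\log(2n/\delta)$. On the event just described, every $\hat\alpha$ as in the theorem is within $1/\Omega$ of some $\alpha\in\mathcal N$ with $\mathcal L_n(\alpha)\ge\mathcal L_n(\alpha_0)-2$.

\emph{Separation.} Let $e^{t_1},\dots,e^{t_m}$ be the eigenvalues of $R(\alpha)^{-1}R(\alpha_0)$. The Hellinger affinity of the two Gaussian laws is $\varrho=\prod_j\cosh(t_j/2)^{-1/2}$, so $1-\varrho\ge C^{-1}\min(1,\sum t_j^2)$. If $\sum t_j^2\le1$, then \eqref{eq:H} gives
\[
\|W(\alpha-\alpha_0)\|_F^2\le\|\log R(\alpha)-\log R(\alpha_0)\|_F^2\le2\sum t_j^2 .
\]
In all cases $\|W(\alpha-\alpha_0)\|_F^2\le4m^8$. Thus $1-\E\varrho\ge\|\alpha-\alpha_0\|^2/(Cm^8)$ by (B1). Markov's inequality for the square root of the likelihood ratio yields
\[
\Pr\{\mathcal L_n(\alpha)\ge\mathcal L_n(\alpha_0)-2\}\le e(\E\varrho)^n\le\exp\{1-n\|\alpha-\alpha_0\|^2/(Cm^8)\}.
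\]
A union bound over $\mathcal N$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:hard}}

Use (H) with $\gamma=6c+4$, and put
\[
J=k\lceil\log_2q\rceil,\qquad m=d=2J+2,\qquad n=m^c,\qquad \Gamma=k^{4c+2}.
\]
We take $k$ large, so that $n\le k^{2c}$. The constants in $O(\cdot)$ below are absolute.

\head{The design.} Let $e_1,\dots,e_m$ be the coordinate vectors, and put
\[
f_\pm=(e_1\pm e_2)/\sqrt2,\qquad u_\pm=(f_+\pm e_3)/\sqrt2 .
\]
The space $\mathcal R$ with orthonormal basis $f_-,e_4,\dots,e_m$ has dimension $2J$. Its orthogonal complement has basis $u_+,u_-$. Group the basis of $\mathcal R$ into $J$ pairs, forming $m\times2$ matrices $E_1,\dots,E_J$, and set $E_{J+1}=E_1$. Let $O_\omega$ be the plane rotation by $\omega$, and define
\[
T_j(\omega)=E_{j+1}O_\omega E_j^\top+E_jO_\omega^\top E_{j+1}^\top .
\]
Identify $j\in\{1,\dots,J\}$ with the pairs $(l,t)$, where $1\le l\le k$ and $0\le t<\lceil\log_2q\rceil$. For $a\in\mathbb Z_q^k$, put $\omega_j=2\pi\,2^ta_l/q$. The design indexed by $a$ consists of
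\begin{itemize}
\item $W_1$, the symmetric indicator matrix of the pair $\{1,2\}$;
\item $W_2$, the symmetric indicator matrix of the pairs $\{1,3\}$ and $\{2,3\}$;
\item $T_j(0)$ and $T_j(\omega_j)$, for $j=1,\dots,J$.
\end{itemize}
These have zero diagonal, entries in $[-1,1]$, and squared Frobenius norms at least $2$. They are mutually orthogonal, except that $\tr\{T_j(0)T_j(\omega_j)\}=4\cos\omega_j$. This has mean zero when $a$ is uniform, because $q$ is odd. So (B1) holds for uniform $a$.

\head{The coefficients.} Fix a secret $\mathbf s\in\mathbb Z_q^k$ and a bit $\nu\in\{0,1\}$. Let $\xi_j$ be the $t$th binary digit of $\mathbf s_l$, for $j=(l,t)$. Then
\[
\varphi:=\sum_j\xi_j\omega_j=2\pi\,a^\top\mathbf s/q .
\]
Put $\sigma=e^{-3J^2}$ and $B=6J^2+6\nu$. Define $\epsilon$ and $\eta>0$ by
\begin{equation}\label{eq:eta}
\epsilon=\frac{\eta^J}{J!}=\frac12\,\Gamma\sigma(B+\log2+6),
\end{equation}
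and put $\tau=2^{-J}\epsilon$. For large $k$ we have $\eta\le4^{-J}$, and each of $\epsilon^2$, $2^J\eta\epsilon$ and $e^{-B}$ is at most $\tau$. Let
\[
c_\eta=\sum_{l\ge0}\frac{\eta^{2l}}{(l!)^2}=1+O(\eta^2),\qquad T=\sum_jT_j(\xi_j\omega_j).
\]
With $\Pi_{\mathcal R}$ the projection onto $\mathcal R$, set
\[
G=\eta T-(\log c_\eta)\Pi_{\mathcal R}+(\log2)\,u_+u_+^\top-B\,u_-u_-^\top .
\]
The off-diagonal part of $G$ is $W(\alpha)$ for a vector $\alpha=\alpha(\mathbf s,\nu)$ that does not depend on $a$. Indeed, the coefficients of $T_j(0)$ and $T_j(\omega_j)$ are $\eta(1-\xi_j)$ and $\eta\xi_j$, and
\[
\alpha_1=\frac{\log2-B}4+\frac{\log c_\eta}2,\qquad \alpha_2=\frac{\log2+B}{2\sqrt2}.
\]
For large $k$ we have $\|\alpha\|\le B/2\le m^2$, so (B2) holds. The two possible values of $\alpha_2$ depend only on $\nu$, and they differ by $3/\sqrt2>2$.

\head{The law of one cluster.} Write $y_\pm=u_\pm^\top y$. Let $\mathbb P_\nu(\varphi)$ be the law of $y$ under which
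\begin{equation}\label{eq:sim}
y_+\sim\mathrm N(0,2),\qquad y_-=\sigma\,(-\Gamma y_+\cos\varphi+e^{-3\nu}\zeta),
\end{equation}
where $\zeta$ and the coordinates of $y$ in $\mathcal R$ are independent standard normal variables, independent of $y_+$.

\begin{lemma}\label{lem:law}
Uniformly in $a$, $\mathbf s$ and $\nu$, the total variation distance between $\mathrm N(0,R(\alpha))$ and $\mathbb P_\nu(\varphi)$ is $O(2^{-J}\Gamma J^2)$.
\end{lemma}

\begin{proof}
\emph{The cycle.} Plane rotations commute. So a diagonal $2\times2$ block of $T^l$ is the sum of $O_{w\varphi}$ over the closed walks of length $l$ on the cycle, where $w$ is the winding number. Pairing each walk with its reverse replaces $O_{w\varphi}$ by $\cos(w\varphi)I_2$.

The walks with $w=0$ contribute $c_\eta$ to the diagonal of $e^{\eta T}$. The shortest other walks are the two of length $J$, which contribute $2\epsilon\cos\varphi$. The rest contribute at most $\sum_{l>J}(2\eta)^l/l!=O(\tau)$ in absolute value. Put $\psi=2\epsilon\cos\varphi$. Then each diagonal entry of $e^{\eta T}/c_\eta$, in the chosen basis of $\mathcal R$, is $1+\psi+O(\tau)$.

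\emph{The diagonal correction.} We look for a matrix
\[
\Lambda=\diag(x+z,\ x+z,\ x-z,\ x_4,\dots,x_m)
\]
such that $R=\exp(G+\Lambda)$ has unit diagonal, with all unknowns in $[-3\epsilon,3\epsilon]$. Such a $\Lambda$ preserves $\mathcal R$ and its complement, so $R$ is block diagonal.

On $\mathcal R$, we have $R=e^{\eta T}/c_\eta+\Lambda+O(\eta\epsilon+\epsilon^2)$ in operator norm. Therefore
\[
f_-^\top Rf_-=1+\psi+x+z+O(\tau),\qquad R_{ll}=1+\psi+x_l+O(\tau)\quad(l\ge4).
\]
In the basis $u_+,u_-$, the other block is
\begin{equation}\label{eq:block}
\exp\begin{pmatrix}\log2+x&z\\z&-B+x\end{pmatrix}=\begin{pmatrix}2+2x&\chi z\\\chi z&0\end{pmatrix}+O(\tau),\qquad \chi=\frac2{B+\log2}.
\end{equation}
Here we expanded the exponential to first order at $\diag(\log2,-B)$. The remainder is $O(\epsilon^2)$ uniformly in $B$, because the largest eigenvalue is bounded. We also dropped terms of order $e^{-B}$. It follows that
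\[
f_+^\top Rf_+=1+x+\chi z+O(\tau),\qquad R_{33}=1+x-\chi z+O(\tau).
\]
Moreover $R_{11}=R_{22}=\frac12(f_+^\top Rf_++f_-^\top Rf_-)$. So the unit-diagonal conditions take the form
\[
x-\chi z=O(\tau),\qquad \psi+2x+(1+\chi)z=O(\tau),\qquad \psi+x_l=O(\tau),
\]
where the right sides are continuous functions of the unknowns. Solving for the left sides puts the system in fixed-point form:
\[
z=-\frac{\psi}{1+3\chi}+O(\tau),\qquad x=-\frac{\chi\psi}{1+3\chi}+O(\tau),\qquad x_l=-\psi+O(\tau).
\]
As $|\psi|\le2\epsilon$, this map sends the box into itself. Brouwer's theorem gives a solution. By uniqueness of the diagonal correction, the resulting $R$ equals $R(\alpha)$.

\emph{Comparison of the laws.} On $\mathcal R$ we have $R=I+O(\eta)$, which costs $O(\sqrt m\,\eta)$ in total variation. The variance of $y_+$ is $2+O(\epsilon)$. By \eqref{eq:block} and \eqref{eq:eta}, the slope of the regression of $y_-$ on $y_+$ is
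\[
\frac{\chi z}2+O(\tau)=-\frac{2\epsilon\cos\varphi}{B+\log2+6}+O(\tau)=-\Gamma\sigma\cos\varphi+O(\tau).
\]
The block \eqref{eq:block} has determinant exactly $2e^{-B+2x}$. So the residual variance of this regression is
\[
e^{-B}\{1+O(\epsilon)\}=\sigma^2e^{-6\nu}\{1+O(\epsilon)\}.
\]
The total variation distance is therefore $O(\sqrt m\,\eta+\epsilon+\tau/\sigma)=O(2^{-J}\Gamma J^2)$.
\end{proof}

\head{The reduction.} Suppose that a polynomial-time estimator finds $\alpha_2$ to within one with probability at least $2/3$. Given pairs $(a_i,b_i)$ for $i\le n$, proceed as follows. Draw a uniform bit $\nu$. Give cluster $i$ the design indexed by $a_i$, and a response drawn from $\mathbb P_\nu(2\pi b_i/q)$. Run the estimator, and accept if its output is within one of the value of $\alpha_2$ that corresponds to $\nu$.

This takes polynomial time. The rounded responses can be sampled with exponentially small error, and rounding does not increase total variation distance.

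\emph{LWE samples.} By \eqref{eq:sim}, the distance between $\mathbb P_\nu(\varphi)$ and $\mathbb P_\nu(\varphi')$ is $O(\Gamma|\varphi-\varphi'|)$. The LWE error shifts the angle by $2\pi e/q$, and $\E|e|=O(\sqrt k)$. By Lemma~\ref{lem:law}, given $\mathbf s$ and $\nu$, the simulated data are within
\[
O\big(n\Gamma\sqrt k/q+n2^{-J}\Gamma J^2\big)=o(1)
\]
of a sample from the GCR model with coefficients $\alpha(\mathbf s,\nu)$. So we accept with probability at least $2/3-o(1)$.

\emph{Uniform pairs.} Now the angle $2\pi b_i/q$ is independent of the design. Replacing it by a continuous uniform angle $\varphi$ costs $O(\Gamma/q)$ per cluster. The density of $\cos\varphi$ is $\pi^{-1}(1-x^2)^{-1/2}$, and shifting it by $u$ changes it by $O(|u|^{1/2})$ in $L^1$. Condition on $y_+$ and $\zeta$. Deleting the term $e^{-3\nu}\zeta$ from \eqref{eq:sim} then changes the law of the response by
\[
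O\big(\E|\zeta/(\Gamma y_+)|^{1/2}\big)=O(\Gamma^{-1/2}).
\]
After this deletion the law does not depend on $\nu$. Since $n(\Gamma/q+\Gamma^{-1/2})=o(1)$, the data are within $o(1)$ of being independent of $\nu$. At most one of the two values of $\alpha_2$ can lie within one of the output. So we accept with probability at most $1/2+o(1)$.

The advantage is at least $1/6-o(1)$, contradicting (H). The design distribution is explicit and does not depend on $\mathbf s$ or $\nu$, and only the estimate of $\alpha_2$ was used. This proves both statements of the theorem.\qed

\end{document}
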